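# Dynamic Prediction MPC for T-S Fuzzy Markovian Jump Systems: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper re-examines the main theorem of B. Zhang (arXiv:2408.14759) on model predictive control with dynamic prediction optimization for constrained Takagi-Sugeno fuzzy Markovian jump systems. That theorem asserts that feasibility of three off-line problems implies recursive feasibility of the online problem, entry into a terminal set, and mean-square stability. **It is false as stated.** In one counterexample the online problem becomes infeasible with positive probability, whichever off-line solution is used. In another, for a particular feasible off-line solution, the online problem stays feasible while the state remains at a nonzero point.

Two corrected versions are then proved by one short argument. The first keeps the original hypotheses but allows the bound in the online constraint to grow. It gives all three conclusions from every initial state, but does not guarantee the hard constraints. The second keeps the original online algorithm and gives all three conclusions together with the hard constraints. It assumes initial feasibility, an invariance inequality for each possible jump, and a small enough terminal set.

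## 1. Introduction

Takagi-Sugeno (T-S) models describe a nonlinear plant as a state-dependent convex combination of linear ones, while Markovian jump models describe abrupt random changes of the dynamics. Fuzzy Markovian jump systems (FMJSs) have both features. Their constrained control involves requirements of two kinds: mean-square stability concerns an average over mode sequences, whereas a hard constraint concerns every mode sequence that can occur.

Model predictive control (MPC) is a standard way to handle constraints, and much work has gone into reducing its online cost. In [2], the plant state was augmented with input perturbations and an invariant ellipsoid was computed off-line. In [3], the dynamics generating the perturbations were optimized as well, which is called dynamic prediction optimization (DPO). The method was refined in [4] and applied to jump systems in [5]. Zhang [1] formulated it for FMJSs.

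In stochastic MPC, the two kinds of requirement are usually treated separately. A stochastic Lyapunov condition is paired with invariance under every realization in [6, 7], and in [8] under the name *uniform positive invariance*. For systems with random input losses, [9] points out that an expected decrease does not give recursive feasibility. When invariance is unavailable, feasibility can be restored by computing the constraint bound from the shifted previous solution [10] or by inflating the constraint sets [11].

The proof of [1, Theorem 1] does not make this separation: it infers invariance from an averaged inequality. The statement itself fails, so no proof at full strength exists. The contributions of this paper are the following.

*1) Both the feasibility claim and the stability claim of [1, Theorem 1] are refuted by explicit examples.*

*2) Under the hypotheses of [1], feasibility, entry into the terminal set and mean-square stability are proved for an algorithm with a relaxed online bound, which need not respect the hard constraints.*

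*3) For the original online algorithm, the same conclusions and the hard constraints are proved, assuming initial feasibility, invariance for each possible jump, and a small enough terminal set.*

The proof uses one convexity inequality and one Lyapunov function. It needs no separate stability analysis inside the terminal set and no set-inclusion theorem from [4], both of which [1] relies on. No lemma of [1] is assumed. The ingredients are known: comparison with a shifted solution is the classical argument used in [2, 3], the invariance condition is of the type in [6–8], and the relaxed bound adapts [10, 11].

Section 2 describes the model and the claim. Section 3 treats the terminal set. Section 4 treats the perturbation and proves the corrected theorem. Section 5 gives the counterexamples, and Section 6 concludes.

**Notation.** $\|z\|_Q^2=z^TQz$, and $[z]_e$ is the $e$th entry of $z$. Matrix inequalities are in the semidefinite order. Modes are indexed by $i,j$, plant rules by $h,\lambda$, and controller rules by $\upsilon,\omega$. All index sets are finite, and conditions are imposed for all values of their free indices.

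## 2. Problem Formulation and Preliminaries

### 2.1. System Model

Let $\zeta_s$ be a finite Markov chain with transition probabilities $p_{ij}$. The plant is

$$x_{s+1}=\sum_h\theta_h(x_s)\,(A_{\zeta_s,h}x_s+B_{\zeta_s,h}u_s),\tag{1}$$

where the memberships $\theta_h(x)$ are nonnegative and sum to one. The pair $(x_0,\zeta_0)$ is given, and $(x_s,\zeta_s)$ is observed at time $s$. The hard constraints are

$$|[u_s]_e|\le[\breve u]_e,\qquad |[\Phi x_s]_f|\le[\breve x]_f.\tag{2}$$

The stage cost is $\ell_s=\|x_s\|_S^2+\|u_s\|_R^2$ with $S,R>0$.

### 2.2. DPO-Based Control Law

The controller has its own memberships $\vartheta_\upsilon(x)$, also nonnegative with sum one. For a family of matrices $Q_{i,\upsilon}$, write

$$Q(s)=\sum_\upsilon\vartheta_\upsilon(x_s)\,Q_{\zeta_s,\upsilon}.$$

At time $s$ a controller state $\eta_s$, of the same dimension as $x_s$, is chosen online. The input and the predicted next controller state are

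$$u_s=K(s)x_s+\mathcal C(s)\eta_s,\qquad \hat\eta_{s+1}=\mathcal A(s)\eta_s.\tag{3}$$

Put $\xi_s=\mathrm{col}\{x_s,\eta_s\}$, $\hat\xi_s=\mathrm{col}\{x_s,\hat\eta_s\}$, $J=[\,I\ \ 0\,]$, and

$$\Pi_{i,h\upsilon}=A_{i,h}+B_{i,h}K_{i,\upsilon},\quad
\Xi_{i,h\upsilon}=\begin{bmatrix}\Pi_{i,h\upsilon}&B_{i,h}\mathcal C_{i,\upsilon}\\0&\mathcal A_{i,\upsilon}\end{bmatrix},\quad
\Lambda_{i,\upsilon}=[\,K_{i,\upsilon}\ \ \mathcal C_{i,\upsilon}\,].$$

With $i=\zeta_s$ and memberships evaluated at $x_s$, equations (1) and (3) become

$$\hat\xi_{s+1}=\sum_{h,\upsilon}\theta_h\vartheta_\upsilon\,\Xi_{i,h\upsilon}\xi_s,\qquad u_s=\sum_\upsilon\vartheta_\upsilon\Lambda_{i,\upsilon}\xi_s.\tag{4}$$

### 2.3. Preliminaries

**Definition 1.** The closed loop is *mean-square stable* from $(x_0,\zeta_0)$ if $\mathbb E\sum_{s\ge0}\|x_s\|^2<\infty$.

The scheme of [1] consists of off-line problems **OP2**–**OP4** and an online problem **OP5**. They are restated below in Schur-complement form, along with the terminal sets $\Sigma_{x,i}$ and the initial regions $\Sigma_{x\xi,i}$. The off-line objectives are omitted because the claim assumes only feasibility.

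**Claim** ([1, Theorem 1]). *If OP2–OP4 are feasible and $x_0\in\Sigma_{x\xi,\zeta_0}$, then OP5 is feasible at all times, the state is steered into the terminal set, and the closed loop is mean-square stable.*

## 3. Off-line Problem for the Terminal Constraint Set

Throughout, $\mathcal U,\mathbf U$ are positive definite variables whose $e$th diagonal entries are at most $[\breve u]_e^2$. Likewise, $\mathcal X,\mathbf X$ are positive definite with $f$th diagonal entries at most $[\breve x]_f^2$.

**OP2** seeks $\sigma>0$, $W_{i,h}>0$, invertible $G_{i,\upsilon}$, and $\tilde K_{i,\upsilon}$. With the indices $i,h,\upsilon$ suppressed, $K=\tilde KG^{-1}$ and $\mathbb G=G+G^T-W$, its constraints are

$$G^T\Big(\sum_jp_{ij}\Pi^TW_{j,\lambda}^{-1}\Pi+\frac{S+K^TRK}{\sigma}\Big)G<\mathbb G,\quad
\tilde K\mathbb G^{-1}\tilde K^T\le\mathcal U,\quad \Phi W\Phi^T\le\mathcal X.\tag{5}$$

The terminal set is

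$$\Sigma_{x,i}=\Big\{x:\ \sum_h\theta_h(x)\,x^TW_{i,h}^{-1}x\le1\Big\}.$$

These sets contain a common ball around the origin.

**Remark 1.** As printed, [1, (17)] yields $S$ in place of the term $G^TSG$ in (5), although the proof given there uses $G^TSG$. Everything below holds under either reading.

**Lemma 1.** *If $(W,G,\tilde K,\sigma)$ satisfies (5) and $0<\varepsilon\le1$, then so does $(\varepsilon W,\varepsilon G,\varepsilon\tilde K,\sigma/\varepsilon)$, with the same gains $K$.*

*Proof.* Substitute, and divide the first inequality by $\varepsilon$. The terms containing $\sigma$ are positive semidefinite and are multiplied by factors at most one. The remaining terms are unchanged. The left sides of the other two inequalities are multiplied by $\varepsilon$. ∎

## 4. Perturbation Design and the Corrected Theorem

### 4.1. The Initial Feasible Region

Given $K$, **OP3** seeks $L_{i,\upsilon}>M_{i,\upsilon}>0$, $X_{i,\upsilon}$ and $Y_{ij,\upsilon\omega}$. Again suppressing $i,h,\upsilon$, set

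$$\Delta=\begin{bmatrix}L&M\\M&M\end{bmatrix},\quad
\Gamma_{j\omega}=\begin{bmatrix}\Pi L+BX&\Pi M\\ \Pi L+BX+Y_{ij,\upsilon\omega}&\Pi M\end{bmatrix},\quad Z=[\,KL+X\ \ \ KM\,].$$

The constraints [1, (40)–(42)] are

$$\sum_jp_{ij}\Gamma_{j\omega}^T\Delta_{j,\omega}^{-1}\Gamma_{j\omega}\le\Delta,\qquad Z\Delta^{-1}Z^T\le\mathbf U,\qquad\Phi L\Phi^T\le\mathbf X.\tag{6}$$

One then chooses invertible factors with $E_{i,\upsilon}F_{i,\upsilon}^T=M_{i,\upsilon}-L_{i,\upsilon}$, which is why $L>M$ must be strict. Following [1, (36), (43)], define

$$\mathcal A=\sum_jp_{ij}E_{j,\upsilon}^{-1}Y_{ij,\upsilon\upsilon}F^{-T},\quad \mathcal C=XF^{-T},\quad
\mathcal P=\begin{bmatrix}M^{-1}&M^{-1}E\\E^TM^{-1}&-E^TM^{-1}LF^{-T}\end{bmatrix}.\tag{7}$$

The initial region in the Claim is

$$\Sigma_{x\xi,i}=\Big\{x:\ x^T\Big(\sum_\upsilon\vartheta_\upsilon(x)L_{i,\upsilon}\Big)^{-1}x\le1\Big\}.$$

**Lemma 2.** *Each $\mathcal P=\mathcal P_{i,\upsilon}$ is symmetric positive definite. For $\xi=\mathrm{col}\{x,\eta\}$,*

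$$[\Lambda\xi]_e^2\le[\breve u]_e^2\,\|\xi\|_{\mathcal P}^2,\qquad[\Phi x]_f^2\le[\breve x]_f^2\,\|\xi\|_{\mathcal P}^2,\qquad\min_\eta\|\xi\|_{\mathcal P}^2=x^TL^{-1}x.$$

*Proof.* We use the congruence from [1, 3]. Direct multiplication gives

$$\Theta:=\begin{bmatrix}L&M\\F^T&0\end{bmatrix},\qquad \mathcal P\Theta=\begin{bmatrix}I&I\\0&E^T\end{bmatrix},\qquad\Theta^T\mathcal P\Theta=\Delta.\tag{8}$$

Since $\Theta$ is invertible and $\Delta>0$, the matrix $\mathcal P$ is symmetric positive definite and $\mathcal P^{-1}=\Theta\Delta^{-1}\Theta^T$. From $\Lambda\Theta=Z$ and $J\Theta=J\Delta$ we get $\Lambda\mathcal P^{-1}\Lambda^T\le\mathbf U$ and $J\mathcal P^{-1}J^T=L$.

The two bounds follow from the Cauchy–Schwarz inequality $(a\xi)^2\le(a\mathcal P^{-1}a^T)\|\xi\|_{\mathcal P}^2$, applied to the rows $a$ of $\Lambda$ and of $\Phi J$. The minimum is $x^T(J\mathcal P^{-1}J^T)^{-1}x$ by the Schur complement formula. ∎

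The second part of the theorem will use two conditions that OP2–OP4 do not impose:

$$\Xi_{i,h\upsilon}^T\mathcal P_{j,\omega}\Xi_{i,h\upsilon}\le\mathcal P_{i,\upsilon}\quad\text{whenever }p_{ij}>0,\tag{I}$$

$$W_{i,h}\le M_{i,\upsilon}.\tag{T}$$

Condition (T) can always be met by shrinking the terminal set with Lemma 1, because OP3 and OP4 depend on OP2 only through $K$. Condition (I) is a real restriction. The next lemma shows how to impose it while keeping OP3 convex. It is not needed for the proof of the theorem.

**Lemma 3.** *Take all $E_{i,\upsilon}=-I$, and take $Y_{ij,\upsilon\omega}$ independent of $j,\omega$. Then (I) is equivalent to the linear matrix inequalities*

$$\begin{bmatrix}\Delta&\Gamma_{j\omega}^T\\ \Gamma_{j\omega}&\Delta_{j,\omega}\end{bmatrix}\ge0\quad\text{whenever }p_{ij}>0,\tag{9}$$

*and these imply the first inequality of (6).*

*Proof.* Here (7) gives $\mathcal AF^T=-Y$. By (8),

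$$\Theta_{j,\omega}^T\mathcal P_{j,\omega}\,\Xi\Theta=\begin{bmatrix}I&0\\I&-I\end{bmatrix}\begin{bmatrix}\Pi L+BX&\Pi M\\-Y&0\end{bmatrix}=\Gamma_{j\omega}.$$

Therefore

$$\Delta-\Gamma_{j\omega}^T\Delta_{j,\omega}^{-1}\Gamma_{j\omega}=\Theta^T(\mathcal P-\Xi^T\mathcal P_{j,\omega}\Xi)\Theta.$$

A Schur complement gives the equivalence. Averaging with the weights $p_{ij}$ gives the last assertion. ∎

### 4.2. The Online Problem for the Controller State

**OP4** seeks block-diagonal matrices $\Psi_{i,\upsilon}=\mathrm{diag}\{\Psi^x_{i,\upsilon},\Psi^\eta_{i,\upsilon}\}>0$ such that

$$\sum_jp_{ij}\,\Xi_{i,h\upsilon}^T\Psi_{j,\omega}\Xi_{i,h\upsilon}+J^TSJ+\Lambda_{i,\upsilon}^TR\Lambda_{i,\upsilon}<\Psi_{i,\upsilon}.\tag{10}$$

An *off-line design* means any feasible points of OP2–OP4, optimal or not, together with the factors $E,F$ used in (7). For $r\ge1$ define

$$\mathbf{OP5}(r):\qquad\min_\eta\ \|\eta\|^2_{\Psi^\eta(s)}\quad\text{subject to}\quad\|\mathrm{col}\{x_s,\eta\}\|^2_{\mathcal P(s)}\le r.$$

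The problem OP5 of [1] is OP5(1). The feasible set is compact and convex and the cost is strictly convex, so a feasible instance has a unique minimizer.

### 4.3. Algorithm and Stability Analysis

**Algorithm.** At time $s$, set $\eta_s=0$ if $x_s\in\Sigma_{x,\zeta_s}$. Otherwise let $\eta_s$ solve OP5($r_s$). Then apply (3). There are two versions:

- The *original* algorithm, that of [1], uses $r_s=1$.
- The *relaxed* algorithm uses $r_s=\max\{1,\|\hat\xi_s\|^2_{\mathcal P(s)}\}$, starting from an arbitrary $\hat\eta_0$.

Write $V_s=\|\hat\xi_s\|^2_{\Psi(s)}$.

**Theorem 1.** *Let OP2–OP4 be feasible, and fix any off-line design.*

*(a) For the relaxed algorithm and every $(x_0,\zeta_0,\hat\eta_0)$, OP5($r_s$) is feasible at all times and*

$$\mathbb E\sum_{s\ge0}\big(\|x_s\|_S^2+\|u_s\|_R^2\big)\le V_0.\tag{11}$$

*The closed loop is mean-square stable, and almost surely $x_s\in\Sigma_{x,\zeta_s}$ for all large $s$.*

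*(b) Suppose also that (I) and (T) hold and that OP5(1) has a feasible point $\hat\eta_0$ at $s=0$. Then, for the original algorithm, almost surely OP5(1) is feasible and the hard constraints (2) hold at all times. The bound (11), mean-square stability and the terminal-set conclusion of (a) hold as well.*

*Proof.* Run the relaxed algorithm. It is always defined, since $\hat\eta_s$ is feasible for OP5($r_s$) by the choice of $r_s$.

The vectors $\xi_s$, $\hat\xi_{s+1}$ and the next memberships $\vartheta^+_\omega=\vartheta_\omega(x_{s+1})$ are functions of $\zeta_0,\dots,\zeta_s$. In particular, each takes finitely many values. Let $i=\zeta_s$. By (4) and convexity of $\|\cdot\|^2_{Q_{j,\omega}}$, for $Q=\Psi$ or $Q=\mathcal P$ and every $j$,

$$\sum_\omega\vartheta_\omega^+\|\hat\xi_{s+1}\|^2_{Q_{j,\omega}}\le\sum_{h,\upsilon,\omega}\theta_h\vartheta_\upsilon\vartheta^+_\omega\,\|\Xi_{i,h\upsilon}\xi_s\|^2_{Q_{j,\omega}}.\tag{12}$$

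The left side is the value of $\|\hat\xi_{s+1}\|^2_{Q(s+1)}$ when $\zeta_{s+1}=j$.

*1) Mean-square stability.* Take $Q=\Psi$ in (12), multiply by $p_{ij}$ and sum over $j$. Convexity also gives $\|u_s\|_R^2\le\sum_\upsilon\vartheta_\upsilon\|\Lambda_{i,\upsilon}\xi_s\|_R^2$. So (10) yields the first inequality in

$$\mathbb E[V_{s+1}\mid\zeta_0,\dots,\zeta_s]+\ell_s\ \le\ \|\xi_s\|^2_{\Psi(s)}\ \le\ V_s.\tag{13}$$

The second holds because $\Psi(s)$ is block diagonal and $\eta_s$, being zero or the minimizer, costs no more than $\hat\eta_s$.

Taking expectations and summing over $s$ gives (11), and hence mean-square stability since $S>0$. In particular $\sum_s\|x_s\|^2<\infty$ almost surely. Thus $x_s\to0$, and $x_s$ eventually stays in a ball contained in every terminal set. This proves (a).

*2) Recursive feasibility.* Under the assumptions of (b), we show by induction that $\|\hat\xi_s\|^2_{\mathcal P(s)}\le1$ almost surely. This holds at $s=0$ by the choice of $\hat\eta_0$.

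If it holds at time $s$, then $r_s=1$, and we claim that $\|\xi_s\|^2_{\mathcal P(s)}\le1$. Outside the terminal set this is the constraint of OP5(1). Inside it $\eta_s=0$, and (7) and (T) give

$$\|\xi_s\|^2_{\mathcal P(s)}=\sum_\upsilon\vartheta_\upsilon\,x_s^TM_{i,\upsilon}^{-1}x_s\le\sum_h\theta_h\,x_s^TW_{i,h}^{-1}x_s\le1.$$

Almost surely $p_{ij}>0$ for $j=\zeta_{s+1}$. Then (12) with $Q=\mathcal P$ and (I) give

$$\|\hat\xi_{s+1}\|^2_{\mathcal P(s+1)}\le\|\xi_s\|^2_{\mathcal P(s)}\le1,$$

which completes the induction.

Hence $r_s=1$ for all $s$, the two algorithms coincide, and (a) applies to the original one. Finally, convexity and Lemma 2 give

$$[u_s]_e^2\le\sum_\upsilon\vartheta_\upsilon[\Lambda_{i,\upsilon}\xi_s]_e^2\le[\breve u]_e^2\,\|\xi_s\|^2_{\mathcal P(s)}\le[\breve u]_e^2,$$

and likewise $[\Phi x_s]_f^2\le[\breve x]_f^2$. ∎

**Remark 2.** Suppose $\mathcal P_{i,\upsilon}$ does not depend on $\upsilon$, as when there is one controller rule. By Lemma 2, initial feasibility is then exactly the condition $x_0\in\Sigma_{x\xi,\zeta_0}$ of the Claim. In general that condition is too weak (Section 5.3).

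**Remark 3.** A local statement survives for the original algorithm without (I) or (T). Choose $\gamma>0$ with $\mathcal P_{i,\upsilon}\le\gamma\Psi_{i,\upsilon}$, and run the relaxed algorithm from $\hat\eta_0=0$. By (13), $V_s$ is a nonnegative supermartingale. Ville's inequality [12] states that such a process satisfies $\Pr\{\sup_sV_s\ge a\}\le V_0/a$ for $a>0$.

On the event $\sup_sV_s<1/\gamma$, both $\hat\xi_s$ and $\xi_s$ always have $\mathcal P(s)$-norm below one, so the two algorithms coincide. The original algorithm therefore remains feasible and satisfies (2) forever with probability at least $1-\gamma\|x_0\|^2_{\Psi^x(0)}$.

## 5. Illustrative Examples

Each example has one plant rule, $\Phi=S=I$ and $R=1$. The matrices $\mathcal U,\mathbf U,\mathcal X,\mathbf X$ are diagonal with the largest permitted entries. The first two examples have one controller rule.

### 5.1. Failure of Recursive Feasibility

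Consider the scalar two-mode plant with

$$A_1=2,\quad A_2=0,\quad B_1=B_2=b\in\{0,1\},\quad p_{i1}=\tfrac18,\quad p_{i2}=\tfrac78,\quad\breve x=6,\quad\breve u=1.$$

*Off-line part.* Put $(w_1,w_2)=(1,14)$. Then $\sum_jp_{ij}/w_j=3/16$, and

$$\tfrac3{16}A_i^2+\tfrac1{15}<\tfrac1{w_i}\qquad(i=1,2).\tag{14}$$

- For OP2 take $W_i=G_i=w_i$, $\tilde K_i=0$ and $\sigma=15$. The first inequality of (5) is (14). The other reading in Remark 1 follows because $G_i\ge1$.
- For OP3 take $M_i=w_i$, $L_i=2w_i$, $X_i=0$ and $Y_{ij}=-A_iw_i$. Then $\Delta_i=w_i\Delta_1$ and $\Gamma=A_i\Delta_i$. The first inequality of (6) reduces to $\frac3{16}A_i^2\le1/w_i$, which follows from (14).
- With $E_i=-1$ and $F_i=w_i$, (7) gives $\mathcal A_i=A_i$ and $\mathcal C_i=0$, so $\Xi_i=A_iI$. By (14), $\Psi_i=(15/w_i)I$ satisfies (10).

The input conditions have zero left sides, and the state conditions hold because $W_i<L_i\le28<36$. So OP2–OP4 are feasible.

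*Online part.* Let $\zeta_0=1$ and $x_0=5/4$. Since $x_0^2\le2=L_1$, we have $x_0\in\Sigma_{x\xi,1}$. The input is zero, so $x_1=5/2$. With probability $1/8$ the next mode is $1$, and $x_1^2>L_1>W_1$. The state is then outside the terminal set, and OP5(1) is infeasible by Lemma 2. This refutes the Claim.

No other controller can enforce (2) here. While the mode remains $1$, every input with $|u_s|\le1$ gives

$$|x_{s+1}|-b\ge2(|x_s|-b).$$

Every finite run in mode $1$ has positive probability. So from $\zeta_0=1$ and $|x_0|>b$, every controller violates (2) with positive probability.

For $b=0$ this applies to every $x_0\ne0$. By (5) and (6), every off-line design has $\Sigma_{x,i},\Sigma_{x\xi,i}\subseteq[-6,6]$. Hence, for $b=0$, the Claim fails for **every** off-line design, including any optimal one.

### 5.2. Failure of Stability While OP5 Remains Feasible

Take two identical modes with $p_{ij}=1/2$, $\breve x=(7,7)^T$, $\breve u=4$ and

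$$A=\begin{bmatrix}0.9&-0.4\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.$$

Define

$$C=[\,-0.1\ \ \ 0.8\,],\qquad\bar A=A+BC=\begin{bmatrix}0.8&0.4\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}2&-3\\-3&5\end{bmatrix}>0.$$

Then $A^TA\le0.97I$ and $\bar A^T\bar A\le0.8I$.

*Off-line part.* OP2 holds with $W=G=I$, $\tilde K=0$ and $\sigma=100$.

For OP3 take $M=22I$, $L=44I$, $X=22C$ and $Y=-22\bar A$. With $T=\begin{bmatrix}I&I\\0&I\end{bmatrix}$,

$$\Delta=22\,TT^T,\qquad\Gamma=22\,T\,\mathrm{diag}\{\bar A,A\}\,T^T.$$

Hence $\Gamma^T\Delta^{-1}\Gamma<\Delta$. Also $Z\Delta^{-1}Z^T=22\,CC^T=14.3<16$ and $L<49I$, so (6) holds.

Choose the factors $E_i=-\epsilon_iI$ and $F_i=22\epsilon_iI$, where $\epsilon_1=1$ and $\epsilon_2=-1$. Then (7) gives $\mathcal A_i=0$ and $\mathcal C_i=\epsilon_iC$.

Take $\Psi_i=\mathrm{diag}\{100I,\mu H\}$. The left side of (10) minus its right side has upper-left block $100A^TA-99I\le-2I$. The parameter $\mu$ enters only through a term $-\mu H$ in the lower-right block. So (10) holds for large $\mu$.

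*Online part.* Let $x_0=(6,0)^T$. It lies in $\Sigma_{x\xi,i}$ because $36\le44$, and outside the terminal set, which is the unit disc. With $y=\epsilon_i\eta$, (7) gives

$$\|\xi\|^2_{\mathcal P_i}=\big(\|x-y\|^2+\|y\|^2\big)/22.$$

At $x_0$, in either mode, OP5(1) is therefore equivalent to

$$\min_y\ y^THy\quad\text{subject to}\quad\|y-(3,0)^T\|^2\le2.$$

The point $y^*=(2,1)^T$ lies on the boundary and satisfies the optimality condition $Hy^*=(1,-1)^T=(3,0)^T-y^*$. By convexity it is the minimizer. Thus $u_0=Cy^*=0.6$ and

$$x_1=(5.4+0.6,\ 0)^T=x_0.$$

So $x_s=x_0$ for all $s$ along every mode sequence. OP5(1) is always feasible, but the terminal set is never reached and the closed loop is not mean-square stable.

This example uses one particular feasible design, with no claim of optimality. If instead $\epsilon_1=\epsilon_2=1$, then $\mathcal A_i=\bar A$, and (10) holds with $\Psi_i=\mathrm{diag}\{100I,\mu I\}$ for large $\mu$. Condition (I) holds by Lemma 3, and (T) is clear. Theorem 1(b) then applies to the same plant and initial state.

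### 5.3. Failure of Initial Feasibility

Take a scalar one-mode plant with $A=0$, $B=1$, $\breve x=3$ and $\breve u=1$, and two controller rules with $\vartheta_1=\vartheta_2=1/2$. Let

$$\tilde K=X=Y=0,\quad W=G=M=\tfrac12,\quad\sigma=3,\quad L_{1,1}=1,\quad L_{1,2}=7,\quad\Psi=2I.$$

Then $\Gamma=0$ and $\Xi=0$, and (5), (6), (10), (I) and (T) all hold. The point $x_0=2$ lies in $\Sigma_{x\xi,1}=[-2,2]$ and outside the terminal set. By Lemma 2, every $\eta$ gives

$$\|\mathrm{col}\{x_0,\eta\}\|^2_{\mathcal P(0)}\ge\tfrac12\big(4+\tfrac47\big)>1.$$

So OP5(1) is already infeasible at $s=0$.

### 5.4. Discussion

The examples locate three separate gaps in the argument of [1].

- The averaged inequality [1, (33)] bounds the next value of the quadratic form only in expectation, so it does not give invariance (Section 5.1).
- The averaged gain $\mathcal A$ in (7) need not satisfy the substitution $Y_{ij,\upsilon\omega}=E_{j,\omega}\mathcal A_{i,\upsilon}F_{i,\upsilon}^T$ on which [1, Lemma 3] rests (Section 5.2).
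- With several controller rules, $\Sigma_{x\xi,i}$ can contain states at which OP5 is infeasible (Section 5.3).

The first two counterexamples satisfy every hypothesis of Theorem 1(b) except (I), so (I) cannot simply be dropped. The third shows that initial feasibility cannot be replaced by $x_0\in\Sigma_{x\xi,\zeta_0}$. The first also shows that no algorithm can add the hard constraints to Theorem 1(a). It is not claimed that (I) and (T) are the weakest sufficient conditions.

## 6. Conclusion

Feasibility of the off-line problems of [1] guarantees neither recursive feasibility nor mean-square stability of the original algorithm. Both properties, and entry into the terminal set, follow from (13) once the predicted controller state is a feasible point of the next online problem. Relaxing the online bound achieves this under the original hypotheses, without guaranteeing the hard constraints. Conditions (I) and (T), with initial feasibility, achieve it for the original algorithm and guarantee the hard constraints as well.
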